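# Identification Under Effective Secrecy: The Rate–Reliability Tradeoff Against Classical and Quantum Wardens

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification with semantic effective secrecy when the false-identification probability must decay with a prescribed exponent $E\ge0$. The sender must look innocent to each of finitely many wardens, whose outputs may be classical or finite-dimensional quantum. The legitimate channel is a classical discrete memoryless channel, and the reference states are i.i.d. and simulable. We determine the capacity for every $E$ except one threshold value $E^*$. The general formula is regularized. For one classical warden it is single-letter and $E^*$ is the effectively secret transmission capacity. Below $E^*$, the capacity is then the positive part of the maximum of $I(U;Y)-2E$ over innocent inputs with $I(U;Y)-I(U;Z)\ge E$. Above $E^*$, it is zero. The converse rests on a decomposition of arbitrary output distributions of a memoryless channel.

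**Index Terms:** identification, effective secrecy, stealth, error exponent, compound wiretap channel, quantum warden.

## I. Introduction

A receiver performing identification asks only whether one particular message was sent. Ahlswede and Dueck [2] showed that a discrete memoryless channel (DMC) of capacity $C$ supports $\exp(e^{nR})$ such messages for every $R<C$. They also found the price of rare false identifications. An error probability $e^{-nE}$ leads to the tradeoff $R+2E\le C$, in the limit of a small missed-identification exponent. Han and Verdú [3] linked identification converses to the approximation of output statistics.

Secrecy alone costs no identification rate if the secrecy capacity is positive [4]. Effective secrecy [5] demands more: the output of the warden, Willie, must be close to an innocent reference. For one classical warden, Ibrahim, Rosenberger, Bash, Deppe, Ferrara and Pereg [1], [6] bounded the capacity of effectively secret identification (ESID) by
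$$\max I(U;Y)\le C_{\rm ESID}\le\max I(X;Y). \tag{1}$$
Both maxima are over chains $U-X-(Y,Z)$ that produce the reference and satisfy $I(U;Y)\ge I(U;Z)$. Their construction uses an effectively secret transmission code of positive rate. They expected the lower bound to be tight, and noted that known converse methods do not put an auxiliary variable into the rate bound. The survey [7] also records the gap.

Here, we extend the problem in two directions. First, we prescribe the false-identification exponent $E$. This matters when many tests are run on one received word: the union bound guarantees few false alarms among $e^{nE}$ tests only if each errs with probability below $e^{-nE}$. Second, we allow several wardens, each of whom may hold quantum outputs and measure them jointly. This includes a single warden whose channel is only known to lie in a finite set.

For a classical DMC to the receiver, Theorem 2 gives the capacity for all $E\ne E^*$ as a regularized formula. For one classical warden and $0\le E<E^*$, it reduces to
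$$C(E)=\Big[\max\{I(U;Y):P_XW_{Z|X}=Q_Z,\ I(U;Y)-I(U;Z)\ge E\}-2E\Big]^+. \tag{2}$$
Reliability thus costs $2E$ in rate, and it also consumes $E$ of the receiver's advantage over Willie. The endpoint $E=0$ of (2) is the lower bound in (1).

Our main tool, Theorem 1, involves no warden. It approximates any output distribution by a mixture of distributions with short descriptions, such that the output reveals almost as much about the mixture index as the input does. Austin [8] and Eldan [9] gave related decompositions, whose components are concentrated or weakly correlated. Ours are close to Lipschitz images of a Gaussian vector. We obtain them from Lasry–Lions regularization [10] and the proximal sampler [11]. That this sampler approaches stationarity in an averaged sense without log-concavity is known from sampling theory; see [12]. At $E=0$ we also adapt the trace argument of Arora, Barak and Steurer [13].

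Section II collects notation and known results, and Section III defines the codes. Section IV states the results, Section V gives examples, and Section VI contains the proofs. Section VII lists what remains open.

## II. Background and Preliminaries

### A. Notation

Logarithms are natural, except in Section V. We write $H_b$ for the binary entropy, $h$ for differential entropy, and $d_H$ for Hamming distance. The information density is $i(v;x)=\log\frac{P(v,x)}{P(v)P(x)}$. For quantum systems, $H$, $I$ and $D$ are the von Neumann entropy, mutual information and relative entropy.

The letter $G$ denotes a standard Gaussian vector in $\mathbb R^n$, independent of all else, and $\mathcal N_u$ is the law of $\sqrt uG$. The Fisher information of a density $p$ is $J(p)=\mathbb E_p|\nabla\log p|^2$.

### B. Channels

Alice reaches Bob through a DMC $W$ with finite alphabets $\mathcal X,\mathcal Y$. The wardens are indexed by $s$ in a finite nonempty set, and they do not collude. On input $x^n$, warden $s$ receives a system $Z_s^n$ in the state $\bigotimes_i\rho_{s,x_i}$, where the $\rho_{s,x}$ are finite-dimensional. He expects $\sigma_s^{\otimes n}$. A classical warden is the case of diagonal states, described by $W_{Z|X}$ and $Q_Z$.

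A probability mass function (PMF) $P$ on $\mathcal X$ is *innocent* if $\sum_xP(x)\rho_{s,x}=\sigma_s$ for every $s$. We assume throughout that an innocent PMF exists.

### C. Known Results

**(K1) Coupling and Fano's inequality.** Suppose that, given $A$, a sequence $Y\in\mathcal Y^n$ has average divergence at most $\epsilon n$ from a product distribution $\nu_A$. Then there is $Y'$ with conditional law $\nu_A$ and $\mathbb E\,d_H(Y,Y')\le n\sqrt{\epsilon/2}$ [14]. Whenever $\mathbb E\,d_H(Y,Y')\le\beta n$ with $\beta\le1/2$, we have $H(Y|Y')\le n\varphi(\beta)$, where $\varphi(\beta)=H_b(\beta)+\beta\log|\mathcal Y|$.

**(K2) Elementary bounds.** For PMFs $p,\mu$, a chain $V-X-Y$, and $a>0$, Markov's inequality gives
$$p\{\log(p/\mu)>a\}\le\frac{D(p\|\mu)+1}{a},\qquad \Pr\{i(V;Y)>i(V;X)+a\}\le e^{-a}.$$
For states, $\rho=t\rho'+(1-t)\rho''$ implies $tD(\rho'\|\sigma)\le D(\rho\|\sigma)+1$.

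**(K3) Soft covering.** For $K$ independent copies $V_j$ of $V$, the expected total variation between $\frac1K\sum_jP_{Y|V=V_j}$ and $P_Y$ is at most $\Pr\{i(V;Y)>a\}+\sqrt{e^a/K}$ [3], [15]. For a memoryless classical-quantum channel and $r>I(U;Z)$, the average output of $\lceil e^{nr}\rceil$ i.i.d. codewords has expected divergence $o(1)$ from $\rho_Z^{\otimes n}$ [16].

**(K4) Strong data processing** [17]. Let the pairs $(Y'_i,Y_i)$ be independent, with laws from a fixed finite family of PMFs whose bipartite support graphs are connected. There is $\kappa<1$, independent of $n$, such that $I(V;Y^n)\le\kappa I(V;Y'^n)$ for all $V-Y'^n-Y^n$.

**(K5) Heat flow.** If $S\sim q$ has finite second moment, then $u\mapsto h(S+\sqrt uG)$ is concave on $(0,\infty)$ with derivative $\frac12J(q*\mathcal N_u)$. It tends to $h(S)$ as $u\to0$ if $h(S)$ is finite. Convolution does not increase $J$ [18].

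If $\nu$ has log-Sobolev constant at most $C_0$, then by [19, Theorem 1.6], every $\mu$ satisfies
$$D(\mu*\mathcal N_u\|\nu*\mathcal N_u)\le\frac{D(\mu\|\nu)}{1+u/C_0}.$$
A law on $[-a,a]$ convolved with a Gaussian of variance $v$ has log-Sobolev constant at most $6(4a^2+v)e^{4a^2/v}$ [20, Corollary 1]. By tensorization, so does any product of such laws.

**(K6) Langevin algorithm** [21, Theorem 1]. Let $\pi\propto e^{-f}$ on $\mathbb R^n$, where $f$ is $K$-strongly convex and $\nabla f$ is $3K$-Lipschitz. Let $\nu_r$ be the law after $r$ steps $z\mapsto z-a\nabla f(z)+\sqrt{2a}\,G$ with independent noise, where $0<a\le1/(2K)$. In Wasserstein distance,
$$\mathsf W_2(\nu_r,\pi)\le(1-aK)^r\,\mathsf W_2(\nu_0,\pi)+5\sqrt{an}.$$

## III. Code Classes

**Definition 1 (ESID code).** An $(N,n\,|\,\lambda_1,\lambda_2,\delta)$-ESID code consists of PMFs $P_m$ on $\mathcal X^n$ and sets $\mathcal I_m\subseteq\mathcal Y^n$, for $m=1,\dots,N$. With $p_m=P_mW^n$, they satisfy
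$$p_m(\mathcal I_m^c)\le\lambda_1,\qquad p_m(\mathcal I_{m'})\le\lambda_2,\qquad D(\rho_{Z_s^n|m}\|\sigma_s^{\otimes n})\le\delta$$
for all $m\ne m'$ and all $s$.

**Definition 2 (Capacity at exponent $E$).** A rate $R>0$ is achievable at exponent $E\ge0$ if there is a sequence of such codes with $\lambda_1,\lambda_2,\delta\to0$ and
$$\liminf_n\tfrac1n\log\log N\ge R,\qquad\liminf_n\tfrac1n\log(1/\lambda_2)\ge E.$$
The capacity $C(E)$ is the supremum of these rates, or zero if there are none.

For one classical warden, $C(0)$ is the ESID capacity of [1].

**Definition 3 (Innocent prefix).** An innocent prefix of length $k$ is a pair $(U,X^k)$, with $U$ finite, such that $\rho_{Z_s^k}=\sigma_s^{\otimes k}$ for all $s$. The outputs depend on $U$ only through $X^k$. Its *rate* is $\frac1kI(U;Y^k)$, and its *advantage* is
$$\Delta=\tfrac1k\min_s\,[I(U;Y^k)-I(U;Z_s^k)]. \tag{3}$$
Let $E^*$ be the supremum of $\Delta$ over innocent prefixes of all lengths. For real $t$, let $\Theta(t)$ be the supremum of the rate over those with $\Delta\ge t$.

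The function $\Theta$ is nonincreasing, and it is bounded on $(-\infty,E^*)$. Concatenating independent prefixes shows that it is concave there, and hence continuous.

## IV. Results

We first state the decomposition. The values of its random variable $V$ are themselves PMFs.

**Theorem 1.** For every finite $\mathcal Y$ and $\eta>0$, there are a constant $c$ and, for all large $n$, a set $\mathcal Q_n$ of PMFs on $\mathcal Y^n$ with $\log|\mathcal Q_n|\le n^c$ such that the following holds. For every DMC with output alphabet $\mathcal Y$ and every input $X^n$, there is a random element $V$ of $\mathcal Q_n$ with $V-X^n-Y^n$ and
$$I(V;X^n|Y^n)+\mathbb E\,D(P_{Y^n|V}\|V)\le\eta n. \tag{4}$$

By data processing, (4) gives $I(V;Z_s^n)\le I(V;Y^n)+\eta n$ for all wardens at once.

**Theorem 2.** For the channels of Section II-B,
$$C(E)=\begin{cases}[\Theta(E)-2E]^+,&0\le E<E^*,\\0,&E>E^*.\end{cases}$$
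The same formula holds if the requirement $\lambda_1,\lambda_2,\delta\to0$ is relaxed to $\limsup(\lambda_1+\lambda_2)<1$ and $\delta=o(n)$.

**Corollary 1.** For one classical warden, prefixes of length one with $|\mathcal U|\le|\mathcal X|+1$ suffice. Hence $E^*$ is the effectively secret transmission capacity of [5], formula (2) holds for $0\le E<E^*$, and $C(E)=0$ for $E>E^*$.

*Remark 1.* We make no claim at $E=E^*$, where the first line of the formula can fail. If Willie has Bob's channel, then $E^*=0$ and $C(0)=0$, although $\Theta(0)$ may be positive.

*Remark 2.* We do not claim a single-letter formula for general wardens. With a classical receiver and a quantum eavesdropper, the private information is already non-additive [22].

## V. Examples

We evaluate Corollary 1 on two channels from [1]. Rates and exponents are in bits.

### A. Two Binary Symmetric Channels

Let Bob and Willie have crossover probabilities $\epsilon_1<\epsilon_2<1/2$, and let $Q_Z$ be uniform. Put $I_j=1-H_b(\epsilon_j)$. The channel is degraded, so $U=X$ maximizes both rate and advantage. Thus $E^*=I_1-I_2$, and $C(E)=[I_1-2E]^+$ below $E^*$.

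If $I_1<2I_2$, the capacity is discontinuous at $E^*$. For $\epsilon_1=0.05$ and $\epsilon_2=0.1$, it falls linearly from $0.714$ to $0.348$ as $E$ approaches $0.183$, and then drops to zero.

### B. Two Parallel, Reversely Degraded Subchannels

Bob receives two bits $X_1,X_2$ through independent erasure channels with erasure probability $\epsilon\in(0,1)$. Willie sees $X_2$ and expects a Bernoulli$(q)$ sequence. With $b=I(U;X_2)\in[0,H_b(q)]$,
$$I(U;Y)=I(U;Y_2)+I(U;Y_1|Y_2)\le(1-\epsilon)(1+b).$$
For each $b$, equality holds for $U=(X_1,U_2)$, where $X_1$ is uniform and independent of a suitable pair $(U_2,X_2)$. Hence $E^*=1-\epsilon$, and below $E^*$,
$$C(E)=\Big[(1-\epsilon)\Big(1+\min\Big\{H_b(q),\frac{1-\epsilon-E}{\epsilon}\Big\}\Big)-2E\Big]^+.$$
For $\epsilon=0.8$ and $q=1/2$, this is $[0.25-2.25E]^+$, whereas the upper bound in (1) is $0.4$. The slope is steeper than the slope $-2$ without a warden.

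## VI. Proofs

In Sections VI-A, VI-B, VI-D and VI-E, the letters $X,Y,Z_s$ denote blocks of length $n$.

### A. Proof of Theorem 1

The left side of (4) equals
$$\Gamma=I(V;X)-\mathbb E\log V(Y)-H(Y).$$
Assume $|\mathcal Y|\ge2$. Fix integers $L\ge12$ and $\ell\ge3$, and identify $\mathcal Y$ with $\{L,2L,\dots,|\mathcal Y|L\}$. Put $\gamma=1/\ell$ and $K=\ell^4$. In this subsection, constants depend only on $|\mathcal Y|$, $L$ and $\ell$.

We first make $\Gamma$ small for some input distribution dominated by $e^{n/\ell^2}P_X$. We then exhaust $P_X$ by such pieces.

#### 1) A smooth piece

**Lemma 1.** Let $p$ be the convolution of a probability measure with $\mathcal N_\gamma$. There is a density $q$ such that $\nabla\log q$ is $K$-Lipschitz,
$$q\le e^{J(p)/K}p,\qquad\text{and}\qquad J(q)\le(1+3\ell^{-3})J(p).$$

*Proof.* Put $\psi=-\log p$. Since $p(y)e^{\ell|y|^2/2}$ is log-convex, $\psi-\ell|y|^2/2$ is concave. Following [10], define
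$$\Phi(y)=\max_w\,[\psi(y+w)-K|w|^2/2].$$
The objective is $(K-\ell)$-strongly concave in $w$. Its maximizer $w(y)$ therefore satisfies
$$\frac{K-\ell}{2}|w(y)|^2\le\Phi(y)-\psi(y)\le\frac{|\nabla\psi(y)|^2}{2(K-\ell)}. \tag{5}$$

The function $\Phi+K|y|^2/2$ is a supremum of affine functions, so it is convex. As $K\ge2\ell$, the function $\psi(y+w)-K|w|^2/2-K|y|^2/2$ is jointly concave, so $\Phi-K|y|^2/2$ is concave. Hence $\Phi$ has a $K$-Lipschitz gradient, and $\nabla\Phi(y)=Kw(y)$.

Let $q=e^{-\Phi}/z$, where $z=\mathbb E_pe^{\psi-\Phi}$. By $D(q\|p)\ge0$, Jensen's inequality and (5),
$$\mathbb E_q(\Phi-\psi)\le-\log z\le\frac{J(p)}{2(K-\ell)}.$$
The first claim follows from $q\le p/z$. The left inequality in (5) gives $J(q)=K^2\mathbb E_q|w|^2\le(1-\ell/K)^{-2}J(p)$, which proves the second. ∎

Let $p^{(v)}$ be the density of $Y+\sqrt vG$.

**Lemma 2.** There are $v\in[1,2]$ and a density $q$ such that $\nabla\log q$ is $K$-Lipschitz,
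$$q\le e^{n/\ell^2}p^{(v)},\qquad\text{and}\qquad J(q)-J(q*\mathcal N_\gamma)\le2n/\ell. \tag{6}$$

*Proof.* Start from $p_0=p^{(1)}$, which has $J(p_0)\le n$. For $0\le j<\ell$, obtain $q_j$ from $p_j$ by Lemma 1, and put $p_{j+1}=q_j*\mathcal N_\gamma$. All these densities have Fisher information at most $(1+3\ell^{-3})^\ell n\le2n$. By induction,
$$q_j\le e^{2n(j+1)/K}p^{(1+j\gamma)}\le e^{n/\ell^2}p^{(1+j\gamma)}.$$
The differences $J(p_j)-J(p_{j+1})$ sum to at most $n$, so one of them is at most $n/\ell$. For that $j$, we have $J(q_j)-J(p_{j+1})\le n/\ell+6n/\ell^3\le2n/\ell$. ∎

We now change the probability law. Draw $S\sim q$. Then draw $(X,Y^\circ)$ from the original conditional law of $(X,Y)$ given $Y+\sqrt vG=S$. The triple $(X,Y^\circ,S)$ has density at most $e^{n/\ell^2}$ with respect to its original law. The variational formula for divergence, applied to $|S-Y^\circ|^2/(4v)$, gives
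$$\mathbb E|S-Y^\circ|^2\le4v\big(n/\ell^2+\tfrac n2\log2\big)\le4n. \tag{7}$$
Write $S^{(u)}=S+\sqrt uG$.

#### 2) The mixture index

**Lemma 3.** There are constants $d,\Lambda$ and a coupling of $S$ with a random vector $A$ and a standard Gaussian vector $\xi\in\mathbb R^{dn}$, where $\xi$ is independent of $A$, such that:

(a) $I(A;S)<\infty$ and $I(A;S|S^{(\gamma)})\le2n/\ell^2$;

(b) $\mathbb E|S-F_A(\xi)|^2\le n$, where every $F_A:\mathbb R^{dn}\to\mathbb R^n$ is $\Lambda$-Lipschitz.

*Proof.* Put $\tau=1/(2K)$ and start from $A=S_0\sim q$. Let $T_j=S_j+\sqrt\tau G_j$, and draw $S_{j+1}$ from the conditional law of $S_j$ given $T_j$. Each $S_j$ has law $q$. Data processing and (7) give
$$\sum_{j=1}^t[I(A;S_j)-I(A;T_j)]\le I(A;S_1)\le I(S_0;T_0)=O(n).$$
For a large enough constant $t$, some $1\le j\le t$ therefore has $I(A;S_j|T_j)\le\tau n/\ell$. Take $S=S_j$.

(a) Put $f(u)=h(S^{(u)})-h(S)$ and $f_A(u)=h(S^{(u)}|A)-h(S|A)$. Then $I(A;S|S^{(u)})=f_A(u)-f(u)$. By (K5), $f_A$ is concave and nonnegative, and $f(\tau)\le\tau J(q)/2$. Hence
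$$f_A(\gamma)\le\frac\gamma\tau f_A(\tau)\le\gamma\Big(\frac{J(q)}2+\frac n\ell\Big).$$
By (K5) and (6), $f(\gamma)\ge\gamma(J(q)/2-n/\ell)$. Subtracting proves (a).

(b) Given $T_i=y$, the potential of $S_{i+1}$ is $z\mapsto-\log q(z)+K|z-y|^2$. It is $K$-strongly convex with $3K$-Lipschitz gradient. Let $\Psi(y,\xi_i)$ be the result of $r$ Langevin steps of size $a$, started at $y$ and driven by $\xi_i\in\mathbb R^{rn}$.

For runs at $y$ and $y'$ with the same noise, one step turns a distance $e$ into at most $(1-aK)e+2aK|y-y'|$. So $\Psi$ is $2$-Lipschitz in $y$. It is $\sqrt{2ar}$-Lipschitz in $\xi_i$.

Given the past up to $T_i$, couple $S_{i+1}$ and $\Psi(T_i,\xi_i)$ optimally. All the $G_i,\xi_i$ are then independent standard Gaussians, independent of $A$. Since $\mathbb E|S_{i+1}-T_i|^2=\tau n$, (K6) bounds the root mean square error by $(1-aK)^r\sqrt{\tau n}+5\sqrt{an}$. Choose constants $a,r$ that make this at most $2^{-t}\sqrt n$.

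Set $\hat S_0=A$ and $\hat S_{i+1}=\Psi(\hat S_i+\sqrt\tau G_i,\xi_i)$. The root mean square distances $e_i$ between $\hat S_i$ and $S_i$ obey $e_{i+1}\le2e_i+2^{-t}\sqrt n$, so $e_j\le\sqrt n$. For fixed $A$, the vector $\hat S_j$ is a function of $\xi=(G_i,\xi_i)_{i<t}$ with constant Lipschitz norm. ∎

We take $(X,Y^\circ)$ conditionally independent of $(A,\xi)$ given $S$. Then $A-S-Y^\circ-X$.

#### 3) Restoring the channel

Let $\nu_x=W^n(\cdot|x)*\mathcal N_v$. By (K5), its log-Sobolev constant is at most some $C_0$ that depends on $L|\mathcal Y|$ but not on $\ell$. Define
$$g(u)=\mathbb E\,D(P_{S^{(u)}|A,X}\|\nu_X*\mathcal N_u).$$
The density bound gives $g(0)\le I(A;S|X)+n/\ell^2<\infty$. Also $g(\gamma)\ge I(A;S^{(\gamma)}|X)$. The Markov chain $A-S-(X,S^{(\gamma)})$ gives
$$I(A;S|S^{(\gamma)},X)\le I(A;S,X|S^{(\gamma)})=I(A;S|S^{(\gamma)}).$$
Thus $g(0)-g(\gamma)\le3n/\ell^2$. Since $g(\gamma)\le g(0)/(1+\gamma/C_0)$, we obtain
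$$g(0)\le3(C_0+1)n/\ell.$$

The conditional law of $Y^\circ$ given $(A,X,S)$ is the original one given $(X,S)$. By data processing, $\mathbb E\,D(P_{Y^\circ|A,X}\|W^n(\cdot|X))\le g(0)$. If $\ell$ is large in terms of $L$, then (K1) provides a sequence $Y$ with law $W^n(\cdot|X)$ given $(A,X)$ and
$$\mathbb E\,d_H(Y,Y^\circ)\le n/L^2. \tag{8}$$

#### 4) The set $\mathcal Q_n$

Project $F_A$ onto the cube $[0,L|\mathcal Y|]^n$. This increases neither its Lipschitz constant nor its distance to $Y^\circ$. By (7) and Lemma 3(b), $\mathbb E|F_A(\xi)-Y^\circ|^2\le9n$.

The Jacobian of $F_A$ has rank at most $n$. Its Hermite components $F_{A,j}$ therefore satisfy
$$\sum_jj\|F_{A,j}\|_2^2=\mathbb E_\xi\|\nabla F_A\|_{\rm HS}^2\le\Lambda^2n.$$
Truncation at degree $D_0=\lceil4\Lambda^2\rceil$ costs at most $\sqrt n/2$ in $L^2$. The truncations lie in a ball of radius $L|\mathcal Y|\sqrt n$ in a space of dimension at most $n(dn+1)^{D_0}$. Fix a $\sqrt n/2$-net of that ball whose logarithmic size is polynomial in $n$. It depends on neither the input nor the channel.

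Let $\tilde F_A$ be a net point within $\sqrt n$ of $F_A$. Then $\mathbb E|\tilde F_A(\xi)-Y^\circ|^2\le16n$. Round each coordinate of $\tilde F_A(\xi)$ to the nearest letter to get $\hat Y$. A wrong letter requires a displacement of at least $L/2$. Together with (8),
$$\mathbb E\,d_H(\hat Y,Y)\le\beta n,\qquad\beta=65/L^2.$$

For each net point, take the law of its rounded value and pass it through the symmetric DMC $B$ on $\mathcal Y$ with error probability $\beta$. Let $\mathcal Q_n$ consist of the resulting PMFs and the uniform PMF. Let $V$ be the element that belongs to $\tilde F_A$.

Since $\xi$ is independent of $A$, we have $V(Y)\ge P(\hat Y|A)B^n(Y|\hat Y)$. This and (K1) give
$$-\mathbb E\log V(Y)\le H(\hat Y|A)+n\varphi(\beta)\le H(Y|A)+2n\varphi(\beta).$$
Moreover, $I(V;X)\le I(A;Y^\circ)\le I(A;Y)+n\varphi(\beta)$. Hence $\Gamma\le3n\varphi(\beta)$ for the new input distribution.

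#### 5) Exhaustion

Let $\alpha=e^{-n/\ell^2}$. We have shown that every input PMF can be written as $\alpha P'+(1-\alpha)P''$, where $P'$ admits $\Gamma\le3n\varphi(\beta)$. Repeat this on $P''$, for $\lceil n/\alpha\rceil$ rounds in all. The remainder has weight at most $e^{-n}$, and on it we let $V$ be the uniform PMF.

Under mixing, $I(V;X)$ exceeds its average over the pieces by at most the entropy of the piece label. The entropy $H(Y)$ is at least its average. So the original input satisfies
$$\Gamma\le3n\varphi(\beta)+n/\ell^2+O(\log n).$$
Choosing $L$, then $\ell$, then $n$ large proves the theorem. ∎

### B. From Approximate to Exact Innocence

Call an input $X\in\mathcal X^n$ *$\epsilon$-innocent* if $D(\rho_{Z_s}\|\sigma_s^{\otimes n})\le\epsilon n$ for all $s$.

**Lemma 4.** Let $X$ be $\epsilon$-innocent, let $U$ be finite, and define $\Delta$ by (3) with $k=n$. Then
$$\Delta-\omega\le E^*,\qquad\tfrac1nI(U;Y)\le\Theta(\Delta-\omega)+\omega.$$
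Here $\omega=\omega(\epsilon,n)$ does not depend on $(U,X)$, and $\omega\to0$ as $\epsilon\to0$ and $n\to\infty$.

*Proof.* All $o(\cdot)$ terms refer to this limit. Let $T$ be the type of $X$, so $H(T)=O(\log n)$. By superadditivity and convexity of divergence,
$$n\,\mathbb E\,D\Big(\sum_xT(x)\rho_{s,x}\,\Big\|\,\sigma_s\Big)\le\mathbb E\,D(\rho_{Z_s|T}\|\sigma_s^{\otimes n})\le\epsilon n+H(T).$$
By Pinsker's inequality and compactness, a nearest innocent PMF $P_T$ satisfies $\mathbb E\|T-P_T\|_1=o(1)$.

Apply an independent uniform permutation $\Pi$ to the coordinates of $X$. Call the result $\tilde X$, and put $U'=(U,T,\Pi)$. Then $I(U';\tilde Y)\ge I(U;Y)$. The reference is permutation invariant, so $I(\Pi;\tilde Z_s)\le\epsilon n$. Therefore
$$I(U';\tilde Z_s)\le I(U;Z_s)+\epsilon n+H(T).$$

Given $T$, the word $\tilde X$ is uniform on its type class. Draw a new type according to $P_T^n$, and reach it by changing as few letters as possible, at uniformly random positions. The result $X'$ has law $P_T^n$ given $T$. Thus $(U',X')$ is an innocent prefix.

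The set $B$ of changed positions has $\mathbb E|B|=o(n)$, and hence $H(B)=o(n)$. Given $B$, or given $(U',B)$, the outputs outside $B$ have the same state before and after the change. By subadditivity and the Araki–Lieb inequality, each output entropy, with or without conditioning on $U'$, changes by at most $H(B)+O(\mathbb E|B|)=o(n)$. So $(U',X')$ has rate at least $\frac1nI(U;Y)-o(1)$ and advantage at least $\Delta-o(1)$. ∎

### C. Proof of Theorem 2: Direct Part

We use the random lists of [2], taken long enough for soft covering. Let $E<E^*$ and $0<R<\Theta(E)-2E$. By continuity of $\Theta$, there are $E'>E$ and an innocent prefix $(U,X^k)$ with rate $I>R+2E'$ and advantage $\Delta>E'$. Choose $r$ and $a$ with
$$\max\{R+E',\,I-\Delta\}<r,\qquad r+E'<a<I.$$
Use the prefix $\lfloor n/k\rfloor$ times, and fill the remaining positions i.i.d. from an innocent PMF.

For each of $\lceil\exp(e^{nR})\rceil$ messages, draw a list of $K=\lceil e^{nr}\rceil$ independent i.i.d. $U$-words. Alice sends a uniformly chosen word of her list through the prefix channel. The set $\mathcal I_m$ consists of all $y$ with $i(u;y)\ge na$ for some $u$ in list $m$.

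The mean output distribution gives $\mathcal I_{m'}$ probability at most $Ke^{-na}\le\lambda/8$, where $\lambda=e^{-nE'}$. Given list $m'$, the value $p_m(\mathcal I_{m'})$ is thus an average of $K$ independent variables in $[0,1]$ with mean at most $\lambda/8$. By Chernoff's bound, it exceeds $\lambda$ with probability at most $e^{-K\lambda}$. Since $r-E'>R$, all pairs meet $\lambda_2=\lambda$ with probability tending to one.

The expected missed-identification probability vanishes because $a<I$. The expected divergences vanish by (K3), because $r>I-\Delta$. Fix a realization with $\lambda_2\le\lambda$ in which the sum of these quantities, averaged over messages, is $o(1)$. Keeping the better half of the messages gives the code. ∎

### D. Proof of Theorem 2: Converse for $E>0$

Consider codes with $N\ge\exp(e^{nR})$, $R>0$, $\lambda_2\le e^{-nE+o(n)}$, $\delta=o(n)$, and $\lambda_1\le1-2\theta$ for a fixed $\theta>0$.

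Condition each $P_m$ on the set $\{x:W^n(\mathcal I_m|x)\ge\theta\}$, which has probability at least $\theta$. By (K2), the conditions on $\lambda_2$ and $\delta$ persist. Fix $0<\epsilon<\min(R,E)/10$, and put
$$b=\frac{\theta\epsilon}{4(\log|\mathcal X|+\epsilon)},\qquad\eta=\frac{b\epsilon}2.$$
Apply Theorem 1 to each $P_m$, and let $r_m=I(V;X)$ for that message. Call $m$ *light* if $r_m\le n(R+E-7\epsilon)$.

#### 1) A short description of a light message

Draw $K=\lceil e^{n(R-\epsilon)}\rceil$ independent copies $V_j$ of $V$. Put
$$\bar p_m=\frac1K\sum_jP_{Y|V=V_j},\qquad\mu_m=\frac1K\sum_jV_j, \tag{9}$$
$$\mathcal T_m=\{y\in\mathcal I_m:\ \bar p_m(y)\le e^{n(E-3\epsilon)}p_m(y),\ \ \bar p_m(y)\le e^{\epsilon n}\mu_m(y)\}.$$
By symmetry, $\mathbb E\,\bar p_m(\mathcal T_m)=\Pr\{Y\in\mathcal T_m\}$, where $(X,Y)$ is generated from $V_1$.

By (K2), the event $i(V_1;X)\le r_m+\epsilon n$ has probability at least $(\epsilon n-1)/(r_m+\epsilon n)$. Given $(V_1,X)$, we have $Y\in\mathcal I_m$ with probability at least $\theta$. For large $n$, both events occur together with probability at least $2b$.

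Now $\bar p_m(Y)/p_m(Y)=\frac1K\sum_je^{i(V_j;Y)}$. On these events, (K2) bounds the term $j=1$ by $e^{n(E-4\epsilon)}$, except with probability $e^{-\epsilon n}$. The other terms have total mean at most one. So the first inequality defining $\mathcal T_m$ costs probability $o(1)$.

By convexity and (4), $\mathbb E\,D(\bar p_m\|\mu_m)\le\eta n$. By (K2), the second inequality costs at most $b/2+o(1)$. We can therefore fix the $V_j$ so that $\bar p_m(\mathcal T_m)\ge b$.

#### 2) Few messages are light

Suppose that $\lceil e^{2\epsilon n}\rceil$ light messages have the same $\mu_m=\mu$. Remove from each $\mathcal T_m$ the sets $\mathcal I_{m'}$ of the other messages in this group. The removed part has $\bar p_m$-probability at most
$$e^{2\epsilon n}\,e^{n(E-3\epsilon)}\lambda_2=o(1).$$
The remaining sets are disjoint, and each has $\mu$-probability at least $e^{-\epsilon n}b/2$. This is impossible for large $n$. Hence there are at most $e^{2\epsilon n}|\mathcal Q_n|^K\le N/2$ light messages.

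#### 3) The auxiliary variable

Let $M$ be uniform on $\lfloor e^{n(E-\epsilon)}\rfloor$ messages that are not light, and put $U=(M,V)$.

Let $\hat Y$ have law $W^n(\cdot|X)$ conditioned on $\mathcal I_M$. It lies in the decision set of another chosen message with probability at most $e^{n(E-\epsilon)}\lambda_2/\theta=o(1)$. So $H(M|\hat Y)=o(n)$. Given $(M,X)$, its divergence from $W^n(\cdot|X)$ is at most $\log(1/\theta)$. By (K1), $H(M|Y)=o(n)$ as well.

Stealth gives $I(M;Z_s)\le\delta$. Theorem 1 gives
$$I(V;Z_s|M)\le I(V;X|M)\le I(V;Y|M)+\eta n.$$
Since $\eta\le\epsilon$ and $I(V;X|M)\ge n(R+E-7\epsilon)$, it follows that
$$\tfrac1nI(U;Y)\ge R+2E-9\epsilon-o(1),\qquad\Delta\ge E-2\epsilon-o(1).$$
The input is $o(1)$-innocent by convexity. Lemma 4 gives $E-3\epsilon\le E^*$ and $R+2E-10\epsilon\le\Theta(E-3\epsilon)$. Letting $\epsilon\to0$ proves both cases. ∎

### E. Proof of Theorem 2: Converse for $E=0<E^*$

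Without an exponent, many messages may share one description $\mu$. We show that too large a group of them would contradict the next lemma. Write $\Theta_0=\Theta(0)$.

**Lemma 5.** For $\theta,\zeta>0$ there is $\epsilon>0$ such that the following holds for large $n$. If $X$ is $\epsilon$-innocent, $V-X-Y$ with $V$ finite, and $I(V;X|Y)\le\epsilon n$, then
$$\Pr\{i(V;X)>n(\Theta_0+\zeta)\}<\theta.$$

*Proof.* Otherwise, condition on this event. It depends only on $(V,X)$, so the channel is unchanged. Put $\epsilon'=(\epsilon+1/n)/\theta$. The new input is $\epsilon'$-innocent by (K2). The indicator of the event has entropy below one, so the new law has $I(V;X|Y)\le\epsilon'n$. Hence $U=V$ has $\Delta\ge-\epsilon'$.

Each marginal grows by a factor of at most $1/\theta$. So the new law also has $I(V;X)\ge n(\Theta_0+\zeta)-2\log(1/\theta)$. For small $\epsilon$ and large $n$, this contradicts Lemma 4 and the continuity of $\Theta$ at zero. ∎

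Suppose that $\lambda_1+\lambda_2\le1-12\theta$, $\delta=o(n)$, and $N\ge\exp(e^{nR})$ with $R>\Theta_0+4\zeta$. Take $\epsilon$ from Lemma 5.

Choose $\beta\in(0,1)$ with $\beta\log|\mathcal X|\le\epsilon/2$. Let $W'$ reveal the input letter with probability $\beta$ and act as $W$ otherwise. Its output alphabet is the disjoint union $\mathcal Y'=\mathcal X\sqcup\mathcal Y$. Passing the revealed letters through $W$ gives a chain $X-Y'-Y$. For every $V-X-Y'$,
$$I(V;Y')\le I(V;Y)+\epsilon n/2. \tag{10}$$

Put $c_1=1+\log|\mathcal Y'|$. Fix a large integer $t\ge4c_1/\zeta$, to be specified in Step 4. Put $\eta'=\zeta/(8t)$ and $\eta=\frac12\min(\epsilon,\theta\eta')$.

#### 1) A large group of messages

Apply Theorem 1 to $W'$ and each $P_m$, and write $p'_m=P_mW'^n$. By (10), $I(V;X|Y)\le\epsilon n$, so Lemma 5 applies.

Form (9) for $Y'$, with $K=\lceil e^{n(\Theta_0+3\zeta)}\rceil$. By (K2) and (K3), the expected total variation between $\bar p_m$ and $p'_m$ is at most $\theta+o(1)$. By (4) and (K2), $\mathbb E\,\bar p_m\{\bar p_m>e^{\eta'n}\mu_m\}\le\theta$. For some choice of the samples, the measure
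$$g_m=\min\{p'_m,\ e^{\eta'n}\mu_m\}$$
therefore has mass at least $1-3\theta$.

There are at most $|\mathcal Q_n|^K\le\sqrt N$ possible $\mu_m$. So a set $\mathcal C$ of at least $\sqrt N$ messages shares one $\mu$.

From now on, let $X$ have the average of the laws $P_m$ over $m\in\mathcal C$. It is $o(1)$-innocent. Let $q'$ and $q$ be the laws of $Y'$ and $Y$. The set
$$\Omega_0=\big\{y':q'(y')\ge\theta\max(\mu(y'),|\mathcal Y'|^{-n})\big\}$$
has $q'(\Omega_0)\ge1-2\theta$.

#### 2) Many large singular values

Let $\Omega\subseteq\Omega_0$ be any set with $q'(\Omega)\ge1-4\theta$. Define the contraction $\mathsf T:L^2(\Omega,q')\to L^2(q)$ by $\mathsf Tf=\mathbb E[f(Y')|Y]$, with $f$ extended by zero.

At least half of the messages in $\mathcal C$ have $p'_m(\Omega^c)\le8\theta$. For these, put $f_m=g_m1_\Omega/q'$. Then
$$0\le f_m\le b:=e^{\eta'n}/\theta,\qquad\|q\,\mathsf Tf_m-p_m\|_1\le11\theta.$$
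Distinct $p_m$ are at least $24\theta$ apart in $\ell^1$. Hence the $\mathsf Tf_m$ are at least $2\theta$ apart in $L^2(q)$.

Let $d$ be the number of singular values of $\mathsf T$ that are at least $s_0=\theta/(2b)$. The projections of the $\mathsf Tf_m$ onto the corresponding singular space are $\theta$-separated and lie in a ball of radius $b$. Comparing volumes gives $|\mathcal C|/2\le(1+2b/\theta)^d$. Thus
$$d\ge e^{nR}/O(n). \tag{11}$$

#### 3) A small set that expands little

Put $\alpha=e^{-2c_1n/t}$. We claim that there are a nonempty $B\subseteq\Omega$ and a set $C\subseteq\mathcal Y^n$ with
$$q'(B)\le e^{-n(R-2\zeta)},\qquad q(C)\le q'(B)/\alpha,\qquad\Pr\{Y\in C|Y'=y'\}\ge\alpha\ \text{ on }B. \tag{12}$$

We follow the trace method of [13]. The operator $\mathsf A=\mathsf T^*\mathsf T$ is positive semidefinite, preserves nonnegativity, and contracts $L^1$. With $e_{y'}=1_{\{y'\}}/q'(y')$,
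$$\sum_{y'\in\Omega}q'(y')\|\mathsf A^te_{y'}\|_2^2=\operatorname{tr}\mathsf A^{2t}\ge ds_0^{4t}.$$
So some $f=\mathsf A^te_{y'}\ge0$ has $\|f\|_1\le1$ and $\|f\|_2^2\ge ds_0^{4t}\ge1$.

The sequence $j\mapsto\|\mathsf A^je_{y'}\|_2$ is log-convex, and $\|e_{y'}\|_2^2\le e^{c_1n}$. Hence
$$\|\mathsf Tf\|_2\ge\|\mathsf Af\|_2\ge a\|f\|_2,\qquad a=e^{-c_1n/(2t)}.$$

Put $u=f/\|f\|_2$ and $w=\mathsf Tu/\|\mathsf Tu\|_2$, so that $\mathbb E[u(Y')w(Y)]\ge a$. Discard the values of $u$ below $u_0=(a/4)^2\|f\|_2$, and those of $w$ below $a/4$. Each discarded part has $L^2$ norm at most $a/4$, so the expectation remains at least $a/2$.

Both functions are at most $e^{O(n)}$, so each has $O(n)$ remaining dyadic level sets. Since $\|u\|_2=\|w\|_2=1$, some pair $B',C$ of level sets satisfies
$$\pi:=\Pr\{Y'\in B',Y\in C\}\ge\frac a{O(n^2)}\sqrt{q'(B')q(C)}>0.$$
As $\pi\le\min\{q'(B'),q(C)\}$, squaring gives $\pi\ge2\alpha\max\{q'(B'),q(C)\}$ for large $n$. By (11) and $2c_1/t+4t\eta'\le\zeta$,
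$$q'(B')\le u_0^{-2}\le\frac{(4/a)^4}{ds_0^{4t}}\le e^{-n(R-2\zeta)}.$$
Let $B$ consist of the points of $B'$ from which $C$ is reached with probability at least $\alpha$. Then $q'(B)\ge\pi-\alpha q'(B')\ge\alpha q(C)$. This proves (12).

#### 4) The auxiliary variable

Apply (12) repeatedly, each time removing the sets found so far from $\Omega_0$. Stop when their total probability reaches $2\theta$. This gives pairs $(B_v,C_v)$, $v\ge1$, with disjoint $B_v$. Let $V=v$ if $Y'\in B_v$, and $V=0$ otherwise. Put $C_0=\mathcal Y^n$.

Given $Y'$, let $\hat Y$ have the law of $Y$ conditioned on $C_V$. Then $P_{\hat Y}\le q/\alpha$, and
$$\begin{aligned}I(V;\hat Y)&=\mathbb E\,D(P_{\hat Y|V}\|q)-D(P_{\hat Y}\|q)\\&\ge\sum_{v\ge1}q'(B_v)\log\frac\alpha{q'(B_v)}-\log\frac1\alpha\ \ge\ H(V)-1-2\log\frac1\alpha.\end{aligned}$$
Given $Y'$, the divergence of $\hat Y$ from the product law of $Y$ is at most $\log(1/\alpha)=2c_1n/t$. By (K1), $H(V|Y)\le n\omega_t$ for large $n$. Here and below, $\omega_t$ denotes quantities that tend to zero as $t\to\infty$, with $W$ and $\beta$ fixed.

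Given $X=x$, the pairs $(Y'_i,Y_i)$ are independent. Their support graphs are connected, since the revealed letter leads to every possible output. By (K4),
$$H(V|X)=I(V;Y|X)+H(V|X,Y)\le\kappa H(V|X)+H(V|Y).$$
Thus $H(V|X)\le n\omega_t$, and in particular $I(V;Y|X)\le n\omega_t$.

By (K1), we can now couple $Y$ with a channel output $\tilde Y$ such that $V-X-\tilde Y$ and $H(Y|\tilde Y)\le n\omega_t$. Then $I(V;X|\tilde Y)\le H(V|\tilde Y)\le n\omega_t$. Choose $t$ so large that
$$I(V;X|\tilde Y)\le\epsilon n,\qquad H(V|X)\le\theta\zeta n.$$

With probability at least $2\theta$, we have $V\ne0$, and then $-\log P(V)\ge n(R-2\zeta)$. By Markov's inequality, $-\log P(V|X)>\zeta n$ has probability at most $\theta$. So with probability at least $\theta$,
$$i(V;X)\ge n(R-3\zeta)>n(\Theta_0+\zeta).$$
This contradicts Lemma 5. As $\zeta$ was arbitrary, $C(0)\le\Theta_0$. ∎

### F. Proof of Corollary 1

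Let $(U,X^k)$ be an innocent prefix. Take $T$ independent and uniform on $\{1,\dots,k\}$, and put $\bar U=(U,T,Y^{T-1},Z_{T+1}^k)$. Then $\bar U-X_T-(Y_T,Z_T)$ and $Z_T\sim Q_Z$. The sum identity [23, Lemma 17.12] gives
$$H(Y^k|U)-H(Z^k|U)=k\,[H(Y_T|\bar U)-H(Z_T|\bar U)].$$
Moreover, $H(Z^k)=kH(Z_T)$, $H(Y^k)\le kH(Y_T)$, and $H(Y^k|U)\ge kH(Y_T|\bar U)$. So $(\bar U,X_T)$ has at least the rate and the advantage of $(U,X^k)$. The support lemma [23, Lemma 15.4] preserves $P_X$ and both conditional entropies with $|\mathcal X|+1$ letters. The suprema are then attained by compactness. ∎

## VII. Summary and Discussion

For a classical DMC to Bob and finitely many classical or quantum wardens with i.i.d. references, we determined the ESID capacity at every false-identification exponent except $E^*$. The formula is single-letter for one classical warden and regularized in general.

The converse for $E>0$ explains the two costs of reliability. A typical encoder must carry decodable randomness at rate $R+E$, for otherwise two encoders overlap too much. Bob can also decode among about $e^{nE}$ messages, and these are hidden from every warden. Together they form an auxiliary variable of rate $R+2E$ and advantage $E$.

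The threshold $E=E^*$ is not treated here. We have not prescribed an exponent for missed identifications, and the constants in Theorem 1 are too large to give useful finite-length bounds. Finally, Theorem 1 embeds Bob's outputs in Euclidean space, so a quantum legitimate receiver would need a different argument.
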